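\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\fro}{\mathrm{F}}

\title{How Many Labelled Examples Does Automatic\\ Change-Point Detection Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Change-point classifiers can be learnt from labelled time series, but the available guarantees need more examples than a series has time points, and under dependent noise they only promise the accuracy of CUSUM. We determine what can be learnt from any number $N\ge1$ of examples, for every stationary Gaussian noise and every localised shape of change. The optimal error exponent is an explicit log-determinant, up to universal constants in the exponent and in the length of the series. One learning rule attains it in finite samples, with no condition on mixing, on the spectrum or on the condition number. The rule is optimal instance by instance: no method that controls false alarms over this class of noise, even one designed for the true covariance, improves on it by more than constant factors in the length of the series and the size of the change. In particular, order $\log n$ examples of length $n$ are sufficient, and in general necessary, to compete at level $1/n$ with the likelihood-ratio test that knows the covariance and sees a fixed fraction of the series. The proof rests on a deterministic inequality for overlapping windows, which also gives a sharp oracle inequality for a filter trained on a single, arbitrary, unlabelled sequence.

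\medskip
\noindent\textbf{\textit{Keywords---}} Classification; Hankel matrices; Instance optimality; Sample complexity; Serial dependence; Supervised learning
\end{abstract}

\section{Introduction}

A good test for a change-point has to be adapted to the noise. Under serial dependence the CUSUM test can lose power, and it can mistake slow fluctuations for changes \citep{berkes}. The efficient test depends on a covariance that is rarely known. \citet{li} proposed to learn the test from labelled series instead. They observed that the likelihood-ratio test in a Gaussian change-point model with any covariance is a small neural network (their Lemma~3.2), and found in simulations that trained networks beat CUSUM under auto-correlation.

Their theory leaves the cost of this learning open. For series of length $n$, their best bound (Theorem~4.3) needs $N\gg n\log^2 n$ training series. Its extension to dependent noise (Theorem~A.3) assumes short memory and compares the network with CUSUM, so it does not account for the gain that motivates the method. There is no lower bound. We therefore ask: given $N$ labelled examples and no knowledge of the covariance, how close can one come to the likelihood-ratio test?

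We answer this question separately for each stationary Gaussian noise and each change. Let $\Sigma_k$ be the covariance matrix of $k$ consecutive noise terms, and let $G_k$ be the Toeplitz matrix of lagged products of the signal produced by the change. The answer is governed by
\[
K_{k,N}=(N+1)\log\det\Bigl(I+\frac{\Sigma_k^{-1}G_k}{(N+1)k}\Bigr).
\]
We construct a classifier whose error exponent is at least a universal multiple of $K_{m,N}$, where $m$ is a fixed fraction of $n$ (Theorem~\ref{thm:upper}). No learning rule has an exponent above $\frac32K_{2n,N}$ (Theorem~\ref{thm:lower}). Together these bounds give instance optimality (Theorem~\ref{thm:instance}). The constants do not depend on the noise. It may have long memory, spectral lines or deep spectral gaps, and it may vary with $n$. As a consequence, the training term of order $\sqrt{n/N}$ in \citet{li} is replaced by one of order $\sqrt n\,e^{-\gamma N}$, for a universal $\gamma>0$, and the benchmark becomes the likelihood-ratio test. Unlike their networks, our classifier is built to exploit stationarity, and it is given a list of candidate changes, whose length enters logarithmically.

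Tests for a change under dependence are usually based on self-normalisation \citep{shao} or on a parametric noise model \citep{romano}. \citet{potscher} control the size of regression tests over all stationary Gaussian covariances. We know of no result that gives optimal finite-sample power over that class. The closest work on learning a detector from noise-only examples is in signal processing. With an unstructured covariance, the plug-in matched filter needs about $2n$ examples \citep{reed}, and the generalised likelihood-ratio test is a ratio of determinants \citep{kelly}, as our statistic will be. Toeplitz structure reduces this number in simulations \citep{fuhrmann}. A Toeplitz covariance can also be estimated from polylogarithmically many examples, with an error that is small relative to its \emph{largest} eigenvalue \citep{eldar}. This is not enough here, because detection is driven by the smallest eigenvalues.

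Several of our ingredients have precedents. Pooling overlapping windows is known as spatial smoothing \citep{shan}. The filter in Section~\ref{sec:beyond} has the reciprocal of the spectrum of \citet{capon} as its frequency response, and \citet{ostrovskii} uses a related filter to recover structured signals in white noise. Our randomisation is a frequency-dependent form of a rotation test \citep{langsrud}, in the spirit of surrogate data \citep{theiler}. The resulting statistic is an e-value \citep{vovk}. The main new tools are the two lemmas of Section~\ref{sec:windows}, which hold for every sequence and allow us to avoid estimating the covariance in any norm.

We write $[n]=\{1,\dots,n\}$, $e_\tau$ for a standard basis vector, $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\fro$ for the Frobenius norm and $\preceq$ for the semidefinite order. For finitely supported sequences, $*$ is convolution and $\hat g(\omega)=\sum_tg_te^{-\mathrm{i}\omega t}$. An integral sign without a variable denotes the average over $\omega\in[-\pi,\pi]$. Proofs are in the appendix.

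\section{The information in labelled examples}\label{sec:model}

Consider the regression model (2) of \citet{li} with a polynomial baseline and stationary Gaussian noise. Differencing removes the baseline and leaves the likelihood-ratio test unchanged. We therefore work with
\begin{equation}\label{eq:model}
X=\phi c+\xi\in\R^n ,
\end{equation}
where $c$ describes the type and location of the change and $\phi\in\R$ is its size. A change in mean gives $c=e_\tau$ after one difference, and a change in slope gives $c=e_\tau$ after two. Gradual and transient changes give other vectors of bounded support. We extend $c$ to $\Z$ by zeros.

The noise $\xi$ is a stretch of a centred stationary Gaussian process whose covariance matrices $\Sigma=(\Sigma_k)_{k\ge1}$ are invertible. Let $\mathcal S$ be the set of all such $\Sigma$. The training data $\xi^{(1)},\dots,\xi^{(N)}$ are independent copies of $\xi$, labelled `no change'. We write $\PP_{\Sigma,\phi c}$ for the joint law of $X$ and the training data. A \emph{learning rule} $h$ is a possibly randomised $\{0,1\}$-valued function of these $N+1$ series. It has \emph{level} $\alpha$ if $\PP_{\Sigma,0}(h=1)\le\alpha$ for all $\Sigma\in\mathcal S$. A rule can add signals from any given prior to some of its examples, so our lower bounds also cover training sets with both labels.

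Define $G_k=G_k(c)=\bigl(\sum_{t\in\Z}c_{t+i}c_{t+j}\bigr)_{i,j\in[k]}$, which is positive definite if $c\neq0$. With $F(S,G)=\log\det(I+S^{-1}G)$, put
\[
K_{k,N}(c)=(N+1)\,F\Bigl(\Sigma_k,\frac{G_k}{(N+1)k}\Bigr),\qquad I_k(c)=\frac1k\tr(\Sigma_k^{-1}G_k).
\]
For an interval $W$ of integers, let $\rho_W^2(c)=c_W^\top\Sigma_{|W|}^{-1}c_W$. This is the non-centrality of the likelihood-ratio test that knows $\Sigma$ and uses the data in $W$.

\begin{lemma}\label{lem:info}
For all $\Sigma\in\mathcal S$ and positive integers $k,N,q$, the following hold.
\begin{enumerate}
\item[(a)] If $|W|\le k$, then $kI_k(c)\ge(k-|W|+1)\rho_W^2(c)$.
\item[(b)] $(\log2)\min\{N+1,I_k(c)\}\le K_{k,N}(c)\le I_k(c)$.
\item[(c)] If $c$ is supported on $k$ consecutive integers and $\phi^2\ge2q$, then $K_{2qk,N}(\phi c)\ge qK_{k,N}(c)$.
\end{enumerate}
\end{lemma}

To interpret $K_{k,N}$, write the oracle information $I_k$ as the sum of the eigenvalues $u_i$ of $\Sigma_k^{-1}G_k/k$. The $i$th direction contributes $(N+1)\log\{1+u_i/(N+1)\}$ to $K_{k,N}$. Thus $N$ examples give full access to the directions with $u_i\lesssim N$, and only logarithmic access to the others.

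\section{Overlapping windows behave like separate examples}\label{sec:windows}

\subsection{A deterministic inequality}

Fix a window length $m$. For a collection $z=(z^{(1)},\dots,z^{(R)})$ of series of length $s+m-1$, let $H(z)$ be the $m\times Rs$ matrix whose columns are all their windows of length $m$, and let
\[
A(z)=H(z)H(z)^\top .
\]
Let $c_{j,p}$ be the collection whose $j$th series is $(c_{t-p})_t$ and whose other series are zero.

\begin{lemma}\label{lem:overlap}
Let $c$ be supported on $\ell$ consecutive integers, and put $L=m+\ell-1$ and $G=G_m(c)$. Let $z$ be arbitrary, and let $B$ be positive definite with $A(z)\preceq B^{-1}$. Then the matrices $M_{j,p}=B^{1/2}H(z)H(c_{j,p})^\top B^{1/2}$ satisfy
\[
\sum_{j\in[R]}\sum_{p\in\Z}(\tr M_{j,p})^2\le L\tr(BG),\qquad
\sum_{j\in[R]}\sum_{p\in\Z}\|M_{j,p}\|_\fro^2\le3RL\tr(BG).
\]
\end{lemma}

The matrix $M_{j,p}$ measures how far a change at position $p$ can be confused with the background $z$ after whitening. The trivial bound is $\|M_{j,p}\|_\fro^2\le\tr(BG)$. On average over the roughly $Rs$ positions, the lemma improves it by the factor $3L/s$. It therefore suffices that a series be a constant multiple of the window in length, although $A(z)$ may then be a poor estimate of the covariance.

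\subsection{A randomly filtered change acts as a ridge penalty}\label{sec:ridge}

Until the end of Section~\ref{sec:main}, let $\varepsilon_0=10^{-6}$, $\lambda=10^{-5}$, $N\ge1$ and
\[
m=\lfloor\varepsilon_0n\rfloor,\qquad J=2\lfloor n/16\rfloor,\qquad R=\lceil N/2\rceil .
\]
The constants are chosen for ease of proof. Call $c\ne0$ \emph{admissible} if it is supported on at most $m$ consecutive integers in $[n/3,2n/3]$. This requires $n\ge1/\varepsilon_0$. Changes nearer the ends of a series are handled by restricting to a subinterval, as in Section~\ref{sec:beyond}.

Let $\Phi(\omega)=\sin^2(J\omega/2)/\{J^2\sin^2(\omega/2)\}$ be the normalised Fej\'er kernel. For $k\in[J/2]$, define the real filter $\psi_k$, supported on $|t|<J$, by
\[
\hat\psi_k(\omega)=\Phi(\omega-\omega_k)+\Phi(\omega+\omega_k),\qquad \omega_k=(2k-1)\pi/J .
\]
The $J$ points $\pm\omega_k$ are equally spaced, $\Phi$ has degree $J-1$ and mean $1/J$, and $\Phi\ge4/\pi^2$ on $[-\pi/J,\pi/J]$. Hence
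\begin{equation}\label{eq:psi}
\hat\psi_k\ge0,\qquad\sum_k\hat\psi_k=1,\qquad\frac17\le\sum_k\hat\psi_k^2\le1,\qquad\int\hat\psi_k=\frac2J .
\end{equation}
For an array of gains $a=(a_{jk})\in\R^{R\times J/2}$, put
\[
g_j=\sum_ka_{jk}\psi_k,\qquad c[a]=R^{-1/2}(g_1*c,\dots,g_R*c),
\]
where each series is recorded at the times $J,\dots,n-J+1$. Such a series has $s=n-2J-m+3\le n$ windows. If all $|a_{jk}|\le1$, then $|\hat g_j|\le1$, and Parseval's identity gives
\begin{equation}\label{eq:AG}
A(c[a])\preceq G_m(c).
\end{equation}
We draw the gains at random as
\begin{equation}\label{eq:gains}
a=\sum_{l=0}^\infty\sigma_l\epsilon_l,\qquad\sigma_l=(1-\theta)\theta^l,\qquad\theta=0.999,
\end{equation}
where the $\epsilon_l$ are independent arrays of independent uniform signs. The gains lie in $[-1,1]$ and carry fresh randomness at every scale.

\begin{lemma}\label{lem:ridge}
Let $c$ be admissible and $G=G_m(c)$. For every collection $z$ of $R$ series indexed by $J,\dots,n-J+1$, and every $Q\succeq0$,
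\[
\E\det\{A(z+c[a])+Q\}^{-2R}\le\det\{A(z)+Q+\lambda G\}^{-2R}.
\]
\end{lemma}

For matrices $H$ with unconstrained entries, a negative power of $\det(HH^\top)$ is superharmonic \citep{matsuda}. Lemma~\ref{lem:ridge} is an analogue for Hankel matrices, which have far fewer free entries.

\section{Generalisation error of learnt change-point classifiers}\label{sec:main}

\subsection{The classifier}

We mix the new series with the examples, frequency by frequency. The noise in the mixture then carries no trace of the gains, whereas a change does.

\medskip
\noindent\textbf{Algorithm 1.} \emph{Input:} $X$, examples $\xi^{(1)},\dots,\xi^{(N)}$, a finite set $\mathcal C$ of admissible vectors and $\alpha>0$.
\begin{enumerate}
\item Mix $X,\xi^{(1)},\dots,\xi^{(R-1)}$ by a fixed $R\times R$ orthogonal matrix whose first column has all entries $R^{-1/2}$. Call the results $\tilde X^{(1)},\dots,\tilde X^{(R)}$.
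\item Draw $a$ from \eqref{eq:gains}. Let $\tilde g_j$ be a real filter supported on $|t|<J$ whose transform has squared modulus $1-\hat g_j^2$.
\item Form $Y^{(j)}=g_j*\tilde X^{(j)}+\tilde g_j*\xi^{(R-1+j)}$ for $j\in[R]$, at the times $J,\dots,n-J+1$.
\item For each $c\in\mathcal C$, compute
\[
T_c=\frac{\int_\R\det\{A(Y-u\,c[a])\}^{-2R}\,\mathrm du}{\int_\R\det\{A(Y)+\lambda u^2G_m(c)\}^{-2R}\,\mathrm du}.
\]
\end{enumerate}
\emph{Output:} $\hat h=\ind\{\max_{c\in\mathcal C}T_c\ge|\mathcal C|/\alpha\}$.
\medskip

The filter in step~2 exists by the Fej\'er--Riesz theorem, which says that a non-negative even trigonometric polynomial of degree at most $d$ is the squared modulus of a real polynomial of degree at most $d$. We take the minimum-phase factor and centre it. The statistic $T_c$ is large when subtracting some multiple of the candidate change reduces the generalised variance of the windows.

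\begin{theorem}\label{thm:upper}
There is a universal constant $\gamma_0>0$ such that, for all $N\ge1$, $\Sigma\in\mathcal S$, admissible $c$ and $\phi\ne0$,
\[
\E_{\Sigma,0}(T_c)\le1,\qquad\E_{\Sigma,\phi c}(1/T_c)\le800\exp\{-\gamma_0K_{m,N}(\phi c)\}.
\]
Consequently $\hat h$ has level $\alpha$, and for every $c\in\mathcal C$,
\[
\PP_{\Sigma,\phi c}(\hat h=0)\le\frac{800|\mathcal C|}{\alpha}\exp\{-\gamma_0K_{m,N}(\phi c)\}.
\]
\end{theorem}

The next result has the form of the generalisation bounds in \citet{li}.

\begin{corollary}\label{cor:risk}
Fix $\rho>0$ and $\Sigma\in\mathcal S$. Draw $(\phi,c)$ from any prior on $\R\times\mathcal C$ under which either $\phi=0$, or $\rho_W(\phi c)\ge\rho$ for some interval $W$ with $|W|\le m/2+1$. For a choice of $\alpha$ that depends only on $|\mathcal C|$, $N$ and $\rho$,
\[
\PP(\hat h\ne\ind\{\phi\ne0\})\le30\sqrt{|\mathcal C|}\,\bigl(e^{-\gamma_0\rho^2/6}+e^{-\gamma_0N/6}\bigr).
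\]
\end{corollary}

Up to constants, the first term is the usual bound for the likelihood-ratio scan with known covariance. The second is the cost of learning. If $\mathcal C$ contains polynomially many types and locations of change, a constant multiple of $\log n$ examples makes this cost smaller than $1/n$, whatever the noise.

If the type of change is uncertain, it too can be learnt. Given $D$ candidate sets $\mathcal C$, choose the one with the fewest errors on $N'$ further labelled series from the same population. By Hoeffding's maximal inequality, applied conditionally on the first $N$ examples, the expected risk exceeds that of the best set by at most $\sqrt{\log D/(2N')}$.

\subsection{Optimality}

The following bound applies to every rule, including one chosen with knowledge of $\Sigma$ and $c$.

\begin{theorem}\label{thm:lower}
Let $h$ be a learning rule of level $\alpha\in(0,1)$. For every $\Sigma\in\mathcal S$ and $c\in\R^n$,
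\[
\alpha+\PP_{\Sigma,c}(h=0)\ge\frac12\exp\Bigl\{-\frac32K_{2n,N}(c)\Bigr\},\qquad
\PP_{\Sigma,c}(h=1)\le\frac{\frac32K_{2n,N}(c)+\log2}{\log(1/\alpha)}.
\]
\end{theorem}

Combining the two theorems gives a statement that does not mention $K$ at all.

\begin{theorem}\label{thm:instance}
There is a universal integer $C_0$ with the following property. Let $n,N\ge1$, $0<\alpha\le1/16$, $\Sigma\in\mathcal S$ and $c\in\R^n$. Suppose that some rule of level $\alpha$, using $N$ examples of length $n$, has power at least $1/2$ at $(\Sigma,c)$. Pad $c$ with zeros so that it lies at the centre of a series of length $C_0n$. Then Algorithm~1, with $\mathcal C=\{c\}$, the same $\alpha$ and $N$ examples of length $C_0n$, has power at least $1-\alpha$ at $(\Sigma,\phi c)$ for all $|\phi|\ge C_0$. The same holds for any set $\mathcal C\ni c$ of at most $1/\alpha$ admissible vectors.
\end{theorem}

The number of examples that is needed really depends on the noise. Consider a change in mean, so that $c=e_\tau$ and $G_k=I$. If the undifferenced noise is a standard random walk, then $\Sigma_k=I$, and $K_{k,1}(\phi c)\ge I_k(\phi c)/2$ whenever $\phi^2\le2k$. A single example is then enough.

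If the undifferenced noise is white with unit variance, the eigenvalues of $\Sigma_k$ are $4\sin^2\{\pi i/(2k+2)\}\ge i^2/k^2$, and so
\[
K_{k,N}(\phi c)\le(N+1)\int_0^\infty\log\Bigl(1+\frac{k\phi^2}{(N+1)x^2}\Bigr)\mathrm dx=\pi\sqrt{(N+1)k\phi^2}.
\]
The oracle detects a central change with $n\phi^2=b\log n$ at level $1/n$, once $b$ is a large enough constant. For $n\ge16$, Theorem~\ref{thm:lower} shows that a rule of level $1/n$ can have power $1/2$ against this change only if $N+1\ge\log n/(72\pi^2b)$. The order $\log n$ is therefore necessary in general.

Our benchmark is the oracle on a fixed fraction of the series. Some such allowance is unavoidable, since competing with the oracle on the whole series takes linearly many examples.

\begin{proposition}\label{prop:full}
Let $n=2q+1$, $N<q$, $\tau\in[n]$, $\rho>0$ and $\delta\in(0,1)$. For every learning rule $h$ there are $\Sigma\in\mathcal S$ and $\phi>0$ with $\rho_{[n]}(\phi e_\tau)\ge\rho$ and
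\[
\PP_{\Sigma,0}(h=1)+\PP_{\Sigma,\phi e_\tau}(h=0)\ge1-\delta .
\]
\end{proposition}

\section{Multiple changes and arbitrary noise}\label{sec:beyond}

Because the error bounds are exponential, the classifier can be applied to all subintervals at once. This yields intervals of significance in the sense of \citet{nsp}. Suppose that $X=\sum_r\phi_re_{\tau_r}+\xi$. For each interval $W\subseteq[n]$ of odd length at least $1/\varepsilon_0$, run Algorithm~1 on the restrictions of all series to $W$, at level $\alpha/n^2$, with the unit spike at the centre of $W$ as the only candidate. Call $W$ \emph{significant} if the output is 1.

\begin{corollary}\label{cor:multi}
For every $\Sigma\in\mathcal S$, the following holds with probability at least $1-\alpha$. Every significant interval contains a change. Every tested interval $W$ that is centred at some $\tau_r$, contains no other change and satisfies $K_{\lfloor\varepsilon_0|W|\rfloor,N}(\phi_re_{\tau_r})\ge\gamma_0^{-1}\log(800n^4/\alpha^2)$ is significant.
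\end{corollary}

\citet{li} also ask whether training examples can be made from the single series under study, by adding artificial changes to it. For linear classifiers judged location by location, Lemma~\ref{lem:overlap} gives a positive answer with no assumption on the noise.

Take $R=1$, any window length $m\le n/2$ and $s=n-m+1$. Let $c\neq0$, $L$ and $G$ be as in Lemma~\ref{lem:overlap}. Let $\mathcal P$ be the set of $p$ for which the translate $c_{1,p}$ is supported in $[m,n-m+1]$. For $x\in\R^n$ and $p\in\mathcal P$, define
\[
B(x)=\{A(x)+4G\}^{-1},\qquad\hat\phi_p(x)=\frac{\tr\{B(x)H(x)H(c_{1,p})^\top\}}{\tr\{B(x)G\}}.
\]
This takes the ridge discriminant between windows of $x$ and the same windows with a change added, and sums it over the $L$ sliding windows that meet the change. As a benchmark, put $\hat\Sigma=A(\xi)/s$ and
\[
\sigma^2(\xi)=L/\tr(\hat\Sigma^{-1}G),
\]
with $\sigma(\xi)=0$ if $\hat\Sigma$ is singular. Then $\sigma^{-2}(\xi)$ is the squared signal-to-noise ratio of the best linear statistic, chosen in hindsight from the uncontaminated noise, averaged over the same $L$ windows.

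\begin{theorem}\label{thm:any}
For every $\xi\in\R^n$ and $|\phi|\le1$,
\[
\Bigl[\frac1s\sum_{p\in\mathcal P}\bigl\{\hat\phi_p(\xi+\phi c_{1,p})-\phi\bigr\}^2\Bigr]^{1/2}\le\sigma(\xi)+44\sqrt{\frac Ls}.
\]
If $\xi$ is centred and weakly stationary with $\Sigma_m$ invertible, then $\E\sigma^2(\xi)\le L/\tr(\Sigma_m^{-1}G)$.
\end{theorem}

The leading constant is one, although the filter is trained on the series that contains the change. The remainder vanishes as soon as the series is much longer than the window. Fitting $m$ weights from disjoint windows would require a series of length at least $m^2$.

\section{Discussion}

For stationary Gaussian noise, the value of labelled examples is described by one log-determinant, for every covariance and every $N\ge1$. Training sets need not grow linearly with the length of the series, provided that the learner pools overlapping windows and is compared with an oracle on a somewhat shorter stretch.

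The results have limits. The constants in Section~\ref{sec:main} are far from practical, so those theorems determine orders of magnitude only, and we have not studied the method numerically. The cost $\log|\mathcal C|$ of searching over changes is shown to be harmless only when it is of the order of $\log(1/\alpha)$ or less. Theorem~\ref{thm:upper} needs Gaussian noise and at least one example. Theorem~\ref{thm:any} needs neither, but it controls only the average error over locations.

Algorithm~1 is an explicit rule, and we do not show that gradient training of a network finds anything like it. It does provide a benchmark for such training, and it suggests using convolutional weights and mixing examples frequency by frequency. Finally, Lemma~\ref{lem:overlap} relies on the fact that scalar filters commute. Multivariate series will need a different argument.

\appendix
\section{Proofs}

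\subsection{The proof of Lemma~\ref{lem:info}}

We have $F(S,G)=\sum_i\log(1+u_i)$, where the $u_i\ge0$ are the eigenvalues of $S^{-1}G$. We use three facts throughout the appendix.
\begin{enumerate}
\item[(F1)] $\log\{1+\tr(S^{-1}G)\}\le F(S,G)\le\tr(S^{-1}G)$.
\item[(F2)] $F$ does not increase when $S$ and $G$ are replaced by matching principal submatrices. This follows from the Courant--Fischer theorem.
\item[(F3)] $F$ is convex in $S$, since $F(S,G)=\int_0^1\tr\{G(S+uG)^{-1}\}\,\mathrm du$ and matrix inversion is convex.
\end{enumerate}

(a) The matrix $G_k$ is the sum of $c_Vc_V^\top$ over all intervals $V$ of length $k$, so $kI_k=\sum_V\rho_V^2$. Exactly $k-|W|+1$ of these intervals contain $W$. For them $\rho_V^2\ge\rho_W^2$, because $x^\top S^{-1}x=\max_w(w^\top x)^2/w^\top Sw$.

(b) Use (F1) and $\log(1+x)\ge(\log2)\min(1,x)$.

(c) Put $\eta=1/\{(N+1)k\}$. Then $K_{2qk,N}(\phi c)\ge(N+1)F(\Sigma_{2qk},\eta G_{2qk})$. By (F2) we may restrict to $q$ blocks of length $k$ separated by gaps of length $k$. There $G_{2qk}$ is block diagonal, so $F$ is unchanged when the covariance is conjugated by blockwise signs. Averaging over the signs and using (F3), we may replace the covariance by its block diagonal part. This leaves $q(N+1)F(\Sigma_k,\eta G_k)$. \qed

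\subsection{The proof of Lemma~\ref{lem:overlap}}

Index each series by $0,\dots,s+m-2$, and put $\kappa=\tr(BG)$. Define the vectors
\[
u_j(t)=B^{1/2}\bigl(z^{(j)}_{t+i}\bigr)_{0\le i<m}\quad(0\le t<s),\qquad v(r)=B^{1/2}(c_{r+i})_{0\le i<m}\quad(r\in\Z),
\]
with $u_j(t)=0$ for all other $t$. The vector $v(r)$ vanishes outside a set $\mathcal L$ of $L$ consecutive integers. Moreover,
\begin{equation}\label{eq:uv}
\sum_{j,t}u_j(t)u_j(t)^\top\preceq I,\qquad\sum_rv(r)v(r)^\top=B^{1/2}GB^{1/2},\qquad M_{j,p}=\sum_{r\in\mathcal L}u_j(p+r)v(r)^\top .
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{eq:uv},
\[
\sum_{j,p}(\tr M_{j,p})^2\le L\sum_{r\in\mathcal L}\sum_{j,p}\{v(r)^\top u_j(p+r)\}^2\le L\sum_r\|v(r)\|^2=L\kappa .
\]

For the second bound, fix $j$ and drop it from the notation. Let $D_t=\sum_{r\in\mathcal L}u(t-r)v(r)^\top$. The Fourier transforms of $(M_p)$ and $(D_t)$ are $\hat u\hat v^*$ and $\hat u\hat v^\top$. Lagrange's identity states that
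\[
\|\hat u\|^2\|\hat v\|^2=|\hat v^*\hat u|^2+\tfrac12\|\hat u\hat v^\top-\hat v\hat u^\top\|_\fro^2 .
\]
Integrating it and using Parseval's identity, we obtain
\begin{equation}\label{eq:lagrange}
\sum_p\|M_p\|_\fro^2=\sum_p(\tr M_p)^2+\frac12\sum_t\|D_t-D_t^\top\|_\fro^2 .
\end{equation}
Call $t$ \emph{interior} if $0\le t-r<s$ for all $r\in\mathcal L$. For such $t$, the $(i,i')$ entry of $B^{-1/2}D_tB^{-1/2}$ is
\[
\sum_rz_{t-r+i}\,c_{r+i'}=\sum_qc_q\,z_{t-q+i+i'},
\]
which is symmetric in $i$ and $i'$. Interior $t$ therefore contribute nothing to the last sum in \eqref{eq:lagrange}.

For any other $t$, the matrix with columns $u(t-r)$, $r\in\mathcal L$, has operator norm at most 1 by \eqref{eq:uv}. Hence
\[
\tfrac12\|D_t-D_t^\top\|_\fro^2\le2\|D_t\|_\fro^2\le2\sum_{r\in\mathcal L:\,0\le t-r<s}\|v(r)\|^2 .
\]
For a given $r\in\mathcal L$, there are $s$ values of $t$ with $0\le t-r<s$, and at least $s-L+1$ of them are interior. So the last term of \eqref{eq:lagrange} is at most $2(L-1)\kappa$. Summing over $j$ gives the bound $L\kappa+2R(L-1)\kappa\le3RL\kappa$. \qed

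\subsection{Auxiliary lemmas}

The first lemma is a standard form of the Hanson--Wright inequality.

\begin{lemma}\label{lem:hw}
Let $\epsilon$ be a vector of independent uniform signs, and let $P$ be symmetric with $\|P\|\le1/24$. Then
\[
\log\E\exp(b^\top\epsilon+\epsilon^\top P\epsilon)\le\|b\|^2+\tr P+32\|P\|_\fro^2 .
\]
\end{lemma}

\begin{proof}
Let $P_0$ be the off-diagonal part of $2P$, so that $\|P_0\|\le1/6$ and $\|P_0\|_\fro\le2\|P\|_\fro$. The decoupling inequality \citep[Theorem~6.1.1]{vershynin} states that $\E f(\epsilon^\top P_0\epsilon)\le\E f(4\epsilon^\top P_0\epsilon')$ for convex $f$ and an independent copy $\epsilon'$. Using $\cosh x\le e^{x^2/2}$ twice, with $\zeta$ an independent standard Gaussian vector,
\[
\E e^{\epsilon^\top P_0\epsilon}\le\E e^{8\|P_0\epsilon\|^2}=\E e^{4\zeta^\top P_0\epsilon}\le\E e^{8\|P_0\zeta\|^2}=\det(I-16P_0^2)^{-1/2}\le e^{16\|P_0\|_\fro^2}.
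\]
Combine this with $\E e^{2b^\top\epsilon}\le e^{2\|b\|^2}$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:step}
In the setting of Lemma~\ref{lem:ridge}, let $\sigma>0$ and $Q\succeq16\sigma^2G$, and let $\epsilon$ be an array of independent uniform signs. Then
\[
\E\det\{A(z+\sigma c[\epsilon])+Q\}^{-2R}\le\det\{A(z)+Q+\sigma^2G/16\}^{-2R}.
\]
\end{lemma}

\begin{proof}
Put $\beta=2R$, $B=\{A(z)+Q\}^{-1}$, $\kappa=\tr(BG)$ and $\eta=m/J\le9\varepsilon_0$. Note that $L\le2m$ and $\|B^{1/2}GB^{1/2}\|\le1/(16\sigma^2)$. Define
\[
M=B^{1/2}H(z)H(c[\epsilon])^\top B^{1/2},\qquad V=B^{1/2}A(c[\epsilon])B^{1/2},\qquad Z=\sigma(M+M^\top)+\sigma^2V .
\]
Then $A(z+\sigma c[\epsilon])+Q=B^{-1/2}(I+Z)B^{-1/2}$. Since $\|B^{1/2}H(z)\|\le1$, we have $M^\top M\preceq V$. By \eqref{eq:AG}, $\sigma^2\|V\|\le1/16$. Hence $Z\succeq-I/2$ and
\[
\|Z\|_\fro^2\le8\sigma^2\|M\|_\fro^2+2\sigma^4\|V\|_\fro^2\le8\sigma^2\|M\|_\fro^2+\tfrac18\sigma^2\tr V .
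\]
As $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, it follows that
\begin{equation}\label{eq:taylor}
\log\det(I+Z)\ge2\sigma\tr M+\tfrac78\sigma^2\tr V-8\sigma^2\|M\|_\fro^2 .
\end{equation}

Regard $\epsilon$ as a real vector, and write $\tr M=b^\top\epsilon$, $\|M\|_\fro^2=\epsilon^\top P_1\epsilon$ and $\tr V=\epsilon^\top P_2\epsilon$. Then $0\preceq P_1\preceq P_2$. By \eqref{eq:psi} and Jensen's inequality, $\hat g_j^2\le\sum_k\epsilon_{jk}^2\hat\psi_k$. The linear map from $\epsilon$ to the coefficients $(R^{-1/2}g_{j,p})_{j,p}$ therefore has squared operator norm at most $2/(RJ)$. Since $M=\sum_{j,p}R^{-1/2}g_{j,p}M_{j,p}$, Lemma~\ref{lem:overlap} gives
\[
\|b\|^2\le4\eta\kappa/R,\qquad\tr P_1\le12\eta\kappa .
\]

Because $2J+m\le n/3$, every window that meets the support of $g_j*c$ lies within the recorded times. With $v$ as in \eqref{eq:uv}, it follows that $\tr V=R^{-1}\sum_j\int\hat g_j^2\|\hat v\|^2$. Also $\int\|\hat v\|^2=\kappa$ and $\|\hat v(\omega)\|^2\le L\|B^{1/2}GB^{1/2}\|\le m/(8\sigma^2)$. By \eqref{eq:psi},
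\[
\kappa/7\le\tr P_2\le\kappa,\qquad\beta\sigma^2\|P_2\|\le\eta/2 .
\]

Let $P=\beta\sigma^2(8P_1-\frac78P_2)$. The bounds above give $\|P\|\le9\eta/2\le1/24$ and
\[
\|2\beta\sigma b\|^2\le32\eta\,\beta\sigma^2\kappa,\qquad\tr P\le(96\eta-\tfrac18)\beta\sigma^2\kappa,\qquad\|P\|_\fro^2\le81\beta^2\sigma^4\|P_2\|\tr P_2\le41\eta\,\beta\sigma^2\kappa .
\]
By \eqref{eq:taylor} and Lemma~\ref{lem:hw},
\[
\log\E\det(I+Z)^{-\beta}\le(1440\eta-\tfrac18)\beta\sigma^2\kappa\le-\beta\sigma^2\kappa/16\le-\beta\log\det(I+\sigma^2BG/16),
\]
where the last step is (F1). Exponentiating and multiplying by $(\det B)^\beta$ proves the claim.
\end{proof}

\subsection{The proof of Lemma~\ref{lem:ridge}}

Let $z_l=z+\sum_{k<l}\sigma_kc[\epsilon_k]$ and $\lambda_l=16\sigma_l^2/\theta^2$. Then $\lambda_{l+1}=16\sigma_l^2$. Also $\lambda_l\le\lambda_{l+1}+\sigma_l^2/16$, because $\theta^{-2}\le1+1/256$. Lemma~\ref{lem:step}, applied conditionally on $z_l$ with $Q+\lambda_{l+1}G$ in place of $Q$, shows that
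\[
\det\{A(z_l)+Q+\lambda_lG\}^{-2R},\qquad l=0,1,\dots,
\]
is a non-negative supermartingale. We have $z_l\to z+c[a]$, $\lambda_l\to0$ and $\lambda_0\ge\lambda$. Fatou's lemma completes the proof. \qed

\subsection{The proof of Theorem~\ref{thm:upper}}

Write $G=G_m(c)$ and $\beta=2R$.

\emph{Step 1: the mixed noise is independent of the gains.} We have $\tilde X^{(j)}=R^{-1/2}\phi c+\tilde\xi^{(j)}$, where the $\tilde\xi^{(j)}$ and the remaining examples are independent copies of $\xi$. Thus $Y=Y_0+\phi c[a]$, where $Y_0$ collects the noise terms. Let $\mu$ be the spectral measure of $\xi$. Given $a$, the $R$ series in $Y_0$ are independent, centred, stationary and Gaussian, with spectral measure $\hat g_j^2\mu+(1-\hat g_j^2)\mu=\mu$. This law does not depend on $a$, so $Y_0$ is independent of $a$. Given $a$, both $Y_0$ and $Y$ have densities, and $\det A(\cdot)$ is a non-zero polynomial since $s\ge m$. Hence $A_0=A(Y_0)$ and $A(Y)$ are almost surely invertible, and the denominator of $T_c$ lies in $(0,\infty)$.

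\emph{Step 2: no change.} If $\phi=0$, then $Y=Y_0$. For $u\neq0$, Lemma~\ref{lem:ridge} with $-uc$ in place of $c$ gives
\[
\E\bigl[\det\{A(Y-u\,c[a])\}^{-\beta}\mid Y\bigr]\le\det\{A(Y)+\lambda u^2G\}^{-\beta}.
\]
Integrating over $u$ shows that $\E(T_c\mid Y)\le1$.

\emph{Step 3: a change, given the noise.} Rescaling $u$ shows that $T_{\phi c}=T_c$, so we may take $\phi=1$. Put $\kappa=\tr(A_0^{-1}G)$. The numerator of $T_c$ equals $\int_\R\det\{A(Y_0+u\,c[a])\}^{-\beta}\mathrm du$. By \eqref{eq:AG},
\[
\tfrac12\{A(Y_0+u\,c[a])+A(Y_0-u\,c[a])\}=A_0+u^2A(c[a])\preceq A_0+u^2G .
\]
The function $(\det\cdot)^{-\beta}$ is convex and decreasing on positive semidefinite matrices. By (F1), for every $a$ the numerator is therefore at least
\begin{equation}\label{eq:num}
\int_\R\det(A_0+u^2G)^{-\beta}\,\mathrm du\ge(\det A_0)^{-\beta}\int_\R e^{-\beta\kappa u^2}\mathrm du=(\det A_0)^{-\beta}\sqrt{\frac{\pi}{2R\kappa}} .
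\end{equation}
For the denominator, apply Lemma~\ref{lem:ridge} with $z=Y_0$ and $Q=\lambda u^2G$. Its conditional expectation given $Y_0$ is at most
\begin{align}
\int_\R\det\{A_0+\lambda(1+u^2)G\}^{-\beta}\,\mathrm du
&\le(\det A_0)^{-\beta}e^{-RF(A_0,\lambda G)}\int_\R e^{-RF(A_0,\lambda u^2G)}\,\mathrm du\notag\\
&\le(\det A_0)^{-\beta}e^{-RF(A_0,\lambda G)}\frac{\pi}{\sqrt{R\lambda\kappa}} .\label{eq:den}
\end{align}
The last step uses $e^{RF(A_0,\lambda u^2G)}\ge(1+\lambda u^2\kappa)^R\ge1+R\lambda\kappa u^2$. Dividing \eqref{eq:den} by \eqref{eq:num} gives
\begin{equation}\label{eq:cond}
\E(1/T_c\mid Y_0)\le\sqrt{2\pi/\lambda}\;e^{-RF(A_0,\lambda G)}\le800\,e^{-RF(A_0,\lambda G)/4}.
\end{equation}

\emph{Step 4: averaging over the noise.} Let $\bar A=\E A_0=Rs\Sigma_m$, and let $u_i$ be the eigenvalues of $\lambda\bar A^{-1}G$. Put $\Delta=\bar A^{-1}-(\bar A+\lambda G)^{-1}$. The eigenvalues of $\Delta\bar A$ are $p_i=u_i/(1+u_i)\in[0,1)$. By (F3),
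\[
F(A_0,\lambda G)\ge F(\bar A,\lambda G)-\tr(\Delta A_0)+\sum_ip_i .
\]
Grouping the windows by their starting time writes $R\tr(\Delta A_0)$ as an average of $s$ dependent variables. Each is distributed as $\sum_ip_i\chi_i$, with independent $\chi_i\sim\chi^2_R$. By Jensen's inequality, and since $-\log(1-x)\le x+x^2$ on $[0,1/2]$,
\[
\E e^{R\tr(\Delta A_0)/4}\le\prod_i(1-p_i/2)^{-R/2}\le\exp\Bigl(\frac R4\sum_ip_i+\frac R8\sum_ip_i^2\Bigr).
\]
As $p_i^2\le p_i\le\log(1+u_i)$, we conclude that
\begin{equation}\label{eq:avg}
\E e^{-RF(A_0,\lambda G)/4}\le e^{-RF(\bar A,\lambda G)/8}.
\end{equation}
Finally, $Rs\le(N+1)n$, and $\log(1+wx)\ge w\log(1+x)$ for $w=\lambda m/n\in[0,1]$. Hence
\[
RF(\bar A,\lambda G)\ge\frac{R}{N+1}\cdot\frac{\lambda m}{n}K_{m,N}(c)\ge\frac{\lambda\varepsilon_0}{6}K_{m,N}(c),
\]
using $R\ge(N+1)/3$ and $m\ge\varepsilon_0n/2$. With \eqref{eq:cond} and \eqref{eq:avg}, this proves the bound on $\E(1/T_c)$ for $\gamma_0=\lambda\varepsilon_0/48$. The claims about $\hat h$ follow from Markov's inequality and a union bound. \qed

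\subsection{The proofs of Corollaries~\ref{cor:risk} and~\ref{cor:multi}}

For Corollary~\ref{cor:risk}, let $\phi\ne0$. Lemma~\ref{lem:info}(a) gives $I_m(\phi c)\ge\rho^2/2$, and then part (b) gives $K_{m,N}(\phi c)\ge K_*=\min(N,\rho^2)/3$. With $\alpha=(800|\mathcal C|)^{1/2}e^{-\gamma_0K_*/2}$, both error probabilities in Theorem~\ref{thm:upper} are at most $\alpha$. Averaging over the prior gives the result.

For Corollary~\ref{cor:multi}, Theorem~\ref{thm:upper} shows that each interval without a change is significant with probability at most $\alpha/n^2$. Each interval meeting the stated conditions fails to be significant with probability at most $\alpha/n^2$. There are at most $n^2$ intervals in all. \qed

\subsection{The proof of Theorem~\ref{thm:lower}}

Put $\eta=1/\{2n(N+1)\}$ and $\Sigma'_k=\Sigma_k+\eta G_k(c)$. This is the covariance of $\xi$ plus an independent moving average with coefficients $\sqrt\eta\,c$, so $\Sigma'\in\mathcal S$. Since $\tr(\Sigma_n'^{-1}\Sigma_n)\le n$, the Kullback--Leibler divergence of $\PP_{\Sigma,c}$ from $\PP_{\Sigma',0}$ satisfies
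\[
\mathrm{KL}\le\frac{N+1}{2}F(\Sigma_n,\eta G_n)+\frac12c^\top\Sigma_n'^{-1}c .
\]
By (F2), the first term is at most $K_{2n,N}(c)/2$. Let $u_i$ be the eigenvalues of $\eta\Sigma_{2n}^{-1}G_{2n}$. Lemma~\ref{lem:info}(a), applied to $\Sigma'$ with $k=2n$ and $W=[n]$, bounds the second term by
\[
\frac1{2n}\tr(\Sigma_{2n}'^{-1}G_{2n})=(N+1)\sum_i\frac{u_i}{1+u_i}\le K_{2n,N}(c).
\]
Thus $\mathrm{KL}\le\frac32K_{2n,N}(c)$, while $\PP_{\Sigma',0}(h=1)\le\alpha$. The first claim follows because the two error probabilities of any test sum to at least $e^{-\mathrm{KL}}/2$ \citep[Lemma~2.6]{tsybakov}. The second follows from the data-processing inequality, which gives $\mathrm{KL}\ge\PP_{\Sigma,c}(h=1)\log(1/\alpha)-\log2$. \qed

\subsection{The proof of Theorem~\ref{thm:instance}}

Since $\log2\le\frac14\log(1/\alpha)$, Theorem~\ref{thm:lower} gives $K_{2n,N}(c)\ge\frac16\log(1/\alpha)$. Let $q=\lceil36/\gamma_0\rceil$ and $C_0=4q/\varepsilon_0$. For series of length $C_0n$ the window length is $4qn$, and the padded vector $c$ is admissible. As $\phi^2\ge2q$, Lemma~\ref{lem:info}(c) with $k=2n$ gives $\gamma_0K_{4qn,N}(\phi c)\ge6\log(1/\alpha)$. By Theorem~\ref{thm:upper} and $|\mathcal C|\le1/\alpha$, the probability of missing the change is at most $800\alpha^4\le\alpha$. \qed

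\subsection{The proof of Proposition~\ref{prop:full}}

Draw $\omega$ uniformly from $\{0<\omega_1<\dots<\omega_q<\pi\}$. Given $\omega$, let $\xi^{(0)},\dots,\xi^{(N)}$ be independent centred Gaussian vectors in $\R^n$ with covariance $\Sigma^\omega=\bigl(\sum_k\cos\{\omega_k(t-t')\}\bigr)_{t,t'}$. The range of $\Sigma^\omega$ is the hyperplane orthogonal to $p_\omega$, the coefficient vector of the polynomial $\prod_k(1-2x\cos\omega_k+x^2)$. Evaluating at $x=e^{\mathrm i\omega_k}$ shows that $p_\omega$ and its $q$ partial derivatives $\partial_kp_\omega$ are linearly independent.

The law of $(\omega,\xi^{(0)},\dots,\xi^{(N)})$ has a density on the manifold defined by $p_\omega^\top\xi^{(j)}=0$ for all $j$. The projection of this manifold onto the $\xi$-coordinates is a submersion wherever the $(N+1)\times q$ matrix $(\partial_kp_\omega^\top\xi^{(j)})_{j,k}$ has rank $N+1$. Given $\omega$, its rows are independent non-degenerate Gaussian vectors, and $N+1\le q$. The rank condition therefore holds almost surely, and the marginal law of $(\xi^{(0)},\dots,\xi^{(N)})$ has a Lebesgue density. Translation is continuous in $L^1$, so for some $\phi>0$, adding $\phi e_\tau$ to $\xi^{(0)}$ changes this law by at most $\delta/2$ in total variation.

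Now add independent white noise of variance $\sigma^2$ to every series. This cannot increase the total variation distance, and the resulting covariance $\Sigma$ lies in $\mathcal S$. Moreover,
\[
\rho_{[n]}^2(\phi e_\tau)\ge\frac{\phi^2(p_\omega^\top e_\tau)^2}{\sigma^2\|p_\omega\|^2}.
\]
The function $p_\omega^\top e_\tau$ is analytic in $\omega$, and at $\omega=0$ it is a binomial coefficient up to sign. It is therefore non-zero almost everywhere. For small $\sigma$ we have $\rho_{[n]}(\phi e_\tau)\ge\rho$ outside a set of $\omega$ of probability at most $\delta/4$. The difference $\PP_{\Sigma,\phi e_\tau}(h=1)-\PP_{\Sigma,0}(h=1)$ is at least $-1$, and its average over $\omega$ is at most $\delta/2$. It cannot exceed $\delta$ everywhere outside that set, since the average would then exceed $\delta(1-\delta/4)-\delta/4\ge\delta/2$. \qed

\subsection{The proof of Theorem~\ref{thm:any}}

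Let $B=B(\xi)$, $V=B^{1/2}GB^{1/2}$, $\kappa=\tr V$ and $\delta=\|V\|^{1/2}\le\min(1/2,\sqrt\kappa)$. Let $M_p$ be the matrices of Lemma~\ref{lem:overlap} for $z=\xi$. For $p\in\mathcal P$ we have $A(c_{1,p})=G$, and so $M_p^\top M_p\preceq V$. With $Z=\phi(M_p+M_p^\top)+\phi^2V$,
\[
B(\xi+\phi c_{1,p})=B^{1/2}(I+Z)^{-1}B^{1/2},\qquad
\hat\phi_p(\xi+\phi c_{1,p})-\phi=\frac{\tr\{(I+Z)^{-1}M_p\}}{\tr\{(I+Z)^{-1}V\}} .
\]
For unit vectors $w$ we have $|w^\top M_pw|\le(w^\top Vw)^{1/2}\le\delta$, so $(1-\delta)^2I\preceq I+Z\preceq(1+\delta)^2I$. Also $\|Z\|_\fro\le2\sqrt\kappa+\delta\sqrt\kappa\le\frac52\sqrt\kappa$. Writing $(I+Z)^{-1}=I-(I+Z)^{-1}Z$ in the numerator, we obtain
\[
|\hat\phi_p(\xi+\phi c_{1,p})-\phi|\le(1+\delta)^2\,\frac{|\tr M_p|+10\sqrt\kappa\,\|M_p\|_\fro}{\kappa}.
\]
Note that $(1+\delta)^2\le\min(1+\frac52\sqrt\kappa,\frac94)$. By Minkowski's inequality and Lemma~\ref{lem:overlap}, the left-hand side of the theorem is at most
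\[
(1+\delta)^2\Bigl(\sqrt{\frac{L}{s\kappa}}+10\sqrt{\frac{3L}{s}}\Bigr)\le\sqrt{\frac L{s\kappa}}+42\sqrt{\frac Ls}.
\]
If $A(\xi)$ is invertible and $u_i$ are the eigenvalues of $A(\xi)^{-1}G$, then $\kappa=\sum_iu_i/(1+4u_i)$, so $1/\kappa\le4+1/\sum_iu_i$. If $A(\xi)$ is singular, then $\kappa\ge1/4$. In both cases $L/(s\kappa)\le\sigma^2(\xi)+4L/s$, which proves the first claim.

For the second claim, the Cauchy--Schwarz inequality gives
\[
1/\tr(S^{-1}G)=\min\{\tr(U^\top SU):\tr(U^\top G^{1/2})=1\},
\]
where the minimum is zero if $S$ is singular. This is a concave function of $S$, and $\E\hat\Sigma=\Sigma_m$. Jensen's inequality completes the proof. \qed

\begin{thebibliography}{99}\small
\bibitem[Berkes et~al.(2006)]{berkes} Berkes, I., Horv\'ath, L., Kokoszka, P. and Shao, Q.-M. (2006). On discriminating between long-range dependence and changes in mean. \emph{Ann. Statist.} 34, 1140--1165.
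\bibitem[Capon(1969)]{capon} Capon, J. (1969). High-resolution frequency-wavenumber spectrum analysis. \emph{Proc. IEEE} 57, 1408--1418.
\bibitem[Eldar et~al.(2020)]{eldar} Eldar, Y. C., Li, J., Musco, C. and Musco, C. (2020). Sample efficient Toeplitz covariance estimation. In \emph{Proc. ACM--SIAM Symposium on Discrete Algorithms}.
\bibitem[Fryzlewicz(2024)]{nsp} Fryzlewicz, P. (2024). Narrowest significance pursuit: inference for multiple change-points in linear models. \emph{J. Amer. Statist. Assoc.} 119, 1633--1646.
\bibitem[Fuhrmann(1991)]{fuhrmann} Fuhrmann, D. R. (1991). Application of Toeplitz covariance estimation to adaptive beamforming and detection. \emph{IEEE Trans. Signal Process.} 39, 2194--2198.
\bibitem[Kelly(1986)]{kelly} Kelly, E. J. (1986). An adaptive detection algorithm. \emph{IEEE Trans. Aerosp. Electron. Syst.} 22, 115--127.
\bibitem[Langsrud(2005)]{langsrud} Langsrud, \O. (2005). Rotation tests. \emph{Statist. Comput.} 15, 53--60.
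\bibitem[Li et~al.(2024)]{li} Li, J., Fearnhead, P., Fryzlewicz, P. and Wang, T. (2024). Automatic change-point detection in time series via deep learning (with discussion). \emph{J. R. Statist. Soc. B} 86, 273--285. Numbering follows arXiv:2211.03860.
\bibitem[Matsuda and Komaki(2015)]{matsuda} Matsuda, T. and Komaki, F. (2015). Singular value shrinkage priors for Bayesian prediction. \emph{Biometrika} 102, 843--854.
\bibitem[Ostrovskii(2024)]{ostrovskii} Ostrovskii, D. M. (2024). Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383, revised 2026.
\bibitem[P\"otscher and Preinerstorfer(2018)]{potscher} P\"otscher, B. M. and Preinerstorfer, D. (2018). Controlling the size of autocorrelation robust tests. \emph{J. Econometrics} 207, 406--431.
\bibitem[Reed et~al.(1974)]{reed} Reed, I. S., Mallett, J. D. and Brennan, L. E. (1974). Rapid convergence rate in adaptive arrays. \emph{IEEE Trans. Aerosp. Electron. Syst.} 10, 853--863.
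\bibitem[Romano et~al.(2022)]{romano} Romano, G., Rigaill, G., Runge, V. and Fearnhead, P. (2022). Detecting abrupt changes in the presence of local fluctuations and autocorrelated noise. \emph{J. Amer. Statist. Assoc.} 117, 2147--2162.
\bibitem[Shan et~al.(1985)]{shan} Shan, T.-J., Wax, M. and Kailath, T. (1985). On spatial smoothing for direction-of-arrival estimation of coherent signals. \emph{IEEE Trans. Acoust. Speech Signal Process.} 33, 806--811.
\bibitem[Shao and Zhang(2010)]{shao} Shao, X. and Zhang, X. (2010). Testing for change points in time series. \emph{J. Amer. Statist. Assoc.} 105, 1228--1240.
\bibitem[Theiler et~al.(1992)]{theiler} Theiler, J., Eubank, S., Longtin, A., Galdrikian, B. and Farmer, J. D. (1992). Testing for nonlinearity in time series: the method of surrogate data. \emph{Physica D} 58, 77--94.
\bibitem[Tsybakov(2009)]{tsybakov} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
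\bibitem[Vershynin(2018)]{vershynin} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Vovk and Wang(2021)]{vovk} Vovk, V. and Wang, R. (2021). E-values: calibration, combination and applications. \emph{Ann. Statist.} 49, 1736--1754.
\end{thebibliography}

\end{document}
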